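# The Gain from Parameter Selection in Mann's Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonexpansive self-mapping $T$ of a bounded convex subset of a normed space, and measure the error of Mann's algorithm uniformly over the starting points. We compare simple parameter rules with the best selection in $[0,1]$, which may depend on $T$, on the starting point and on the number of steps. The constant parameter $1/2$ and Xu's two potential optimization rules attain every polynomial rate that the best selection attains. In general they reach accuracy $\varepsilon$ within $O(\log(1/\varepsilon))$ times the number of steps that the best selection needs for accuracy $\varepsilon/4$. Even in Euclidean spaces, no deterministic rule that examines $T$ only along its search segments can remove this logarithm. The comparison fails, already in the plane, if the best selection may use $[0,\bar\alpha]$ for any $\bar\alpha>1$.

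*Key words and phrases:* Nonexpansive mapping, Mann's fixed point algorithm, Parameter selection, Potential optimization, Instance optimality, Variational inequality.

## 1. Introduction

Let $K$ be a closed convex subset of a Hilbert space $H$ and let $f:K\to H$. The solutions of the variational inequality problem (VIP)
$$x^*\in K,\qquad \langle f(x^*),x-x^*\rangle\ge0\quad(x\in K),\tag{1.1}$$
are the fixed points of $T=P_K(I-\lambda f)$, where $\lambda>0$. When $T$ is nonexpansive, they can be approximated by Mann's algorithm [13],
$$x_{n+1}=x_n-\alpha_n(x_n-Tx_n),\qquad \alpha_n\in[0,1].\tag{1.2}$$
Xu [18] asked how the parameters $\alpha_n$ should be selected for optimal convergence. Following Magnanti and Perakis [12], he proposed two rules that minimize a potential on the segment $[x_n,Tx_n]$, and he asked whether these rules improve the convergence.

For the *worst mapping* the answer is known. Cominetti, Soto and Vaisman [8], extending Baillon and Bruck [2], proved in every normed space that
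$$\|x_n-Tx_n\|\le \frac{\operatorname{diam}K}{\sqrt{\pi\sum_{k<n}\alpha_k(1-\alpha_k)}}.\tag{1.3}$$
The constant is sharp [5], and no parameter sequence improves the worst-case order $n^{-1/2}$ [9]. Faster rates hold under regularity assumptions [3], and adaptive variants of Mann's and Halpern's algorithms have been proposed [6, 11]. These results do not tell us how a rule compares with the best parameters for the mapping at hand. For instance, if some cleverly chosen parameters give the rate $n^{-5}$ on a given $T$, what rate does $\alpha_n\equiv1/2$ give?

This paper addresses that question. Let $K$ be a bounded convex subset of a normed space and let $T:K\to K$ be nonexpansive. Put
$$E_n^*=\sup_{x_0\in K}\ \min_{\alpha_0,\dots,\alpha_{n-1}\in[0,1]}\|x_n-Tx_n\|.$$
The minimum is inside the supremum, so no selection in $[0,1]$ can do better than $E_n^*$. Let $E_n$ be the supremum of $\|x_n-Tx_n\|$ over the starting points when $\alpha_k\equiv1/2$, or when one of Xu's rules is used. We prove the following.

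1. For every $\gamma>0$, $E_n=O(n^{-\gamma})$ if and only if $E_n^*=O(n^{-\gamma})$. In general the loss in the number of steps is at most a factor $O(\log(1/\varepsilon))$, when accuracy $\varepsilon$ is compared with accuracy $\varepsilon/4$. If $E_n^*$ decreases geometrically, then $E_n=O(e^{-c\sqrt n})$ for some $c>0$. The same holds for the distance to the fixed point set, when that set is nonempty (Theorem 3.3).
2. Both the logarithm and the order $\sqrt n$ of the exponent are optimal, in Hilbert space, among all deterministic rules that examine $T$ only on their search segments (Theorems 4.1 and 4.2).
3. For each $\bar\alpha>1$ there is a planar mapping with $E_n^*\ge cn^{-3/2}$ on which parameters in $[0,\bar\alpha]$ reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps (Theorem 5.1).

Thus, as regards the uniform polynomial order, Xu's rules are optimal on every individual mapping, but they do not improve on the constant $1/2$. The two lemmas of Section 2 adapt known estimates. To our knowledge, the comparison obtained from them and the examples are new.

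## 2. Some Comparison Results for Mann Sequences

In this section and the next, $K$ is a nonempty convex subset of a normed space and $T:K\to K$ is nonexpansive. We write
$$r(x)=\|x-Tx\|,\qquad T_\alpha=(1-\alpha)I+\alpha T,$$
$$\mathcal M_n(x)=\{T_{\alpha_{n-1}}\cdots T_{\alpha_0}x:\ \alpha_i\in[0,1]\}.$$
For $\alpha\in[0,1]$ the mapping $T_\alpha$ is nonexpansive and $r(T_\alpha x)\le r(x)$. The proof of this inequality in [18, Lemma 3.1] uses only the triangle inequality.

A sequence generated by (1.2) is called a Mann sequence. For such a sequence we put
$$s_m=\sum_{k<m}\alpha_k,\qquad V_m=\sum_{k<m}\alpha_k(1-\alpha_k).$$

The first lemma is a form of Chernoff's $\sqrt n$ estimate [7]. See [14] for nonlinear mappings and [16] for variable parameters.

**Lemma 2.1.** *Let $\{x_k\}$ be a Mann sequence, let $n\ge1$, and assume $s_m>n$. For each $y\in\mathcal M_n(x_0)$ there is $j<m$ such that*
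$$s_j\le n\qquad\text{and}\qquad\|x_j-y\|\le\sqrt n\,r(x_0).$$

*Proof.* Write $y=y_n$, where $\{y_k\}$ is a Mann sequence with $y_0=x_0$ and parameters $\alpha_k'$. Take independent Bernoulli variables with means $\alpha_0,\alpha_1,\dots$ and $\alpha'_0,\alpha'_1,\dots$. Let $B_j$ and $B_k'$ be the sums of the first $j$ and the first $k$ variables of the two families. We claim that, for all integers $a,b\ge0$,
$$\|T^ax_j-T^by_k\|\le r(x_0)\,\mathbb E|a+B_j-b-B_k'|.\tag{2.1}$$

We use induction on $j+k$. By nonexpansiveness and symmetry we may assume $a=0$. If $j=0$, then
$$\|x_0-T^by_k\|\le\|y_0-y_k\|+b\,r(y_k)\le(\mathbb EB_k'+b)\,r(x_0).$$
If $j\ge1$, then
$$\|x_j-T^by_k\|\le(1-\alpha_{j-1})\|x_{j-1}-T^by_k\|+\alpha_{j-1}\|Tx_{j-1}-T^by_k\|,$$
and the induction hypothesis gives (2.1).

Now let $t=\sum_{i<n}\alpha_i'\le n$, and choose $j<m$ with $s_j\le t<s_{j+1}$. Since $0\le t-s_j\le1$,
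$$\begin{aligned}\mathbb E(B_j-B_n')^2&=(t-s_j)^2+V_j+\sum_{i<n}\alpha_i'(1-\alpha_i')\\&\le(t-s_j)+s_j+\sum_{i<n}(1-\alpha_i')=n.\end{aligned}$$
Apply (2.1) with $a=b=0$ and $k=n$. ∎

The second lemma is the estimate of [8] with an arbitrary point in place of a fixed point. Comparisons with an arbitrary point go back to Borwein, Reich and Shafrir [4], and were made quantitative by Kohlenbach [10].

**Lemma 2.2.** *If $\{x_k\}$ is a Mann sequence, $y\in K$ and $V_m>0$, then*
$$r(x_m)\le r(y)+\frac{2\|x_0-y\|}{\sqrt{\pi V_m}}.$$

*Proof.* We use two facts from [8, Proposition 2, Corollary 3 and inequality (6)]. Put
$$\pi_0^q=\prod_{i<q}(1-\alpha_i),\qquad \pi_k^q=\alpha_{k-1}\prod_{i=k}^{q-1}(1-\alpha_i)\quad(1\le k\le q),$$
and read $Tx_{-1}$ as $x_0$. First, for $0\le p\le q$,
$$x_q-x_p=\sum_{j=0}^p\sum_{k=p+1}^q\pi_j^p\pi_k^q\,(Tx_{k-1}-Tx_{j-1}).\tag{2.2}$$
Second, the numbers defined by
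$$c_{-1,q}=1,\qquad c_{pq}=\sum_{j=0}^p\sum_{k=p+1}^q\pi_j^p\pi_k^q\,c_{j-1,k-1}$$
satisfy $c_{m,m+1}\le\alpha_m/\sqrt{\pi V_m}$.

Set $s_{-1}=-1$. Identity (2.2), applied to the mapping $t\mapsto t+1$ of the real line with starting point $0$, shows that $s_q-s_p$ satisfies the same recursion as $c_{pq}$.

Let $D=\|x_0-y\|$, and let $\{y_k\}$ be the Mann sequence from $y$ with the parameters $\alpha_k$. Then $\|x_k-y_k\|\le D$ and $\|y-Ty_k\|\le(s_k+1)r(y)$. Hence
$$\|Tx_k-Tx_{-1}\|\le2Dc_{-1,k}+(s_k-s_{-1})r(y).$$
By (2.2), nonexpansiveness and induction on $q$, we obtain
$$\|x_q-x_p\|\le2Dc_{pq}+(s_q-s_p)r(y)\qquad(0\le p\le q).$$
The assertion does not involve $\alpha_m$, so we may assume $\alpha_m=1/2$. Take $p=m$, $q=m+1$ and divide by $\alpha_m$. ∎

**Theorem 2.3.** *Let $\{x_k\}$ be a Mann sequence, let $n\ge1$, and assume $V_m>n$. Then*
$$r(x_m)\le\min_{y\in\mathcal M_n(x_0)}r(y)+2r(x_0)\sqrt{\frac n{\pi(V_m-n)}}.$$
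*In particular, the last term is at most $r(x_0)/2$ when $V_m\ge7n$.*

*Proof.* Given $y\in\mathcal M_n(x_0)$, take $j$ from Lemma 2.1, which applies because $s_m\ge V_m>n$. Then $V_j\le s_j\le n$. Apply Lemma 2.2 to the sequence $x_j,x_{j+1},\dots$ and the point $y$. ∎

**Remark 2.4.** Two selections need not have comparable asymptotic rates at a single starting point. For $Tx=x-x^2$ on $[0,1]$ and $x_0=1$, the choice $\alpha_0=1$ reaches the fixed point at once, while $\alpha_k\equiv1/2$ gives $r(x_k)\sim4/k^2$. This is why the rates below are taken uniformly over $K$.

## 3. Optimality of the Potential Optimization Method

Fix $\beta>0$ and $c\in(0,1)$. The rules of [18] choose $\alpha_k$ as a solution of one of the problems
$$\min_{0\le\alpha\le c}\ r(T_\alpha x_k)^2-\beta\alpha^2r(x_k)^2,\tag{3.1}$$
$$\min_{0\le\alpha\le1}\ r(T_\alpha x_k)^2-\beta\alpha(1-\alpha)r(x_k)^2.\tag{3.2}$$
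We need only one property of these rules. For $0<\eta\le1/4$, call a Mann sequence *$\eta$-effective* if each step satisfies at least one of the conditions
$$\text{(a)}\quad\alpha_k(1-\alpha_k)\ge\eta,\qquad\qquad\text{(b)}\quad r(x_{k+1})\le(1-\eta)r(x_k).$$
The choice $\alpha_k\equiv1/2$ is $1/4$-effective.

**Lemma 3.1.** *The sequences generated by* (3.1) *are $\eta$-effective with $\eta=\min\{c(1-c)/2,\,3\beta c^2/8\}$. Those generated by* (3.2) *are $\eta$-effective with $\eta=\min\{3/16,\,\beta/32\}$.*

*Proof.* As in [18, Lemma 3.2], compare the minimum with the value at $\alpha=c$, respectively at $\alpha=1/2$. This gives, respectively,
$$r(x_{k+1})^2\le[1-\beta(c^2-\alpha_k^2)]\,r(x_k)^2,\qquad r(x_{k+1})^2\le[1-\beta(\tfrac12-\alpha_k)^2]\,r(x_k)^2.$$
For (3.1), condition (a) holds if $\alpha_k\ge c/2$, and (b) holds otherwise. For (3.2), condition (a) holds if $|\alpha_k-1/2|\le1/4$, and (b) holds otherwise. ∎

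Let $\omega$ denote either the residual $r$ or the distance $d=\operatorname{dist}(\cdot,\operatorname{Fix}T)$. In the second case we assume $\operatorname{Fix}T\ne\emptyset$. Both quantities are nonincreasing along Mann sequences. Put
$$\omega_n^*(x)=\min_{y\in\mathcal M_n(x)}\omega(y),\qquad A=\lceil20/\eta\rceil.$$

**Proposition 3.2.** *If $\{x_k\}$ is $\eta$-effective, then for all $k\ge0$ and $n\ge1$,*
$$\omega(x_{k+An})\le\tfrac12\,\omega(x_k)+\sup_{j\ge k}\omega_n^*(x_j).$$

*Proof.* We may assume $k=0$.

*Case 1: $\omega=r$.* If at least $7n/\eta$ of the first $An$ steps satisfy (a), then $V_{An}\ge7n$ and Theorem 2.3 applies. Otherwise at least $1/\eta$ of them satisfy (b), and so $r(x_{An})\le r(x_0)/2$.

*Case 2: $\omega=d$.* Let $m=\lceil16n/\eta\rceil$. If at least half of the first $m$ steps satisfy (a), then $V_m\ge8n$. Lemma 2.2, with $y$ ranging over $\operatorname{Fix}T$, then gives $r(x_m)\le2d(x_0)/\sqrt{8\pi n}$. Otherwise
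$$r(x_m)\le e^{-8n}r(x_0)\le2e^{-8n}d(x_0).$$
In both situations,
$$\sqrt n\,r(x_m)\le d(x_0)/2.$$

We may assume that none of $x_0,\dots,x_{An}$ is a fixed point. Since $I-T$ is 2-Lipschitzian, $r(x_{i+1})\ge(1-2\alpha_i)r(x_i)$. Hence each of (a) and (b) implies $\alpha_i\ge\eta/2$ for $i<An$, and therefore
$$s_{An}-s_m\ge(An-m)\eta/2>n.$$
Choose $y\in\mathcal M_n(x_m)$ with $d(y)=d_n^*(x_m)$. By Lemma 2.1, there is $j$ with $m\le j<An$ and $\|x_j-y\|\le\sqrt n\,r(x_m)$. Thus
$$d(x_{An})\le d(x_j)\le d_n^*(x_m)+d(x_0)/2.\qquad∎$$

Now let $K$ be bounded. Define $E_n^*=\sup_K\omega_n^*$, and let $E_n$ be the supremum of $\omega(x_n)$ over all $\eta$-effective sequences in $K$. The uniform error of any rule that generates such sequences lies between $E_n^*$ and $E_n$. Let $N(\varepsilon)$ and $N^*(\varepsilon)$ be the least $n$ for which $E_n\le\varepsilon$ and $E_n^*\le\varepsilon$, respectively, with the value $\infty$ if there is none.

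**Theorem 3.3.** *Assume that $K$ is bounded.*

(i) *For each $\gamma>0$ there is a constant $C$, depending only on $\gamma$ and $\eta$, such that*
$$\limsup_{n\to\infty}n^\gamma E_n^*\le\limsup_{n\to\infty}n^\gamma E_n\le C\limsup_{n\to\infty}n^\gamma E_n^*.$$

(ii) *For $0<\varepsilon<E_0$,*
$$N(\varepsilon)\le A\,N^*(\varepsilon/4)\,\lceil\log_2(2E_0/\varepsilon)\rceil.$$

(iii) *If $E_n^*=O(e^{-an})$ for some $a>0$, then $E_n=O(e^{-a'\sqrt n})$ for some $a'>0$.*

*Proof.* Proposition 3.2 gives
$$E_{m+An}\le E_n^*+\tfrac12E_m\qquad(m\ge0,\ n\ge1).\tag{3.3}$$

(i) The first inequality is clear. For the second, assume that $\Lambda=\limsup n^\gamma E_n^*$ is finite, and define $\theta\in(0,1)$ by $(1-\theta)^{-\gamma}=3/2$. For $m\ge A/\theta$ put
$$n=\lfloor\theta m/A\rfloor,\qquad m'=m-An.$$
Then $(1-\theta)m\le m'<m$, and (3.3) yields
$$m^\gamma E_m\le m^\gamma E_n^*+\tfrac34(m')^\gamma E_{m'}.$$
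The first term on the right is bounded, with upper limit at most $(A/\theta)^\gamma\Lambda$. By induction, $m^\gamma E_m$ is bounded. Passing to upper limits proves (i) with $C=4(A/\theta)^\gamma$.

(ii) and (iii). Iterating (3.3) and using the monotonicity of $E_m$, we get
$$E_m\le2E_n^*+2^{-\lfloor m/(An)\rfloor}E_0.$$
Take $n=N^*(\varepsilon/4)$ for (ii), and $n=\lceil\sqrt m\rceil$ for (iii). ∎

We can also identify all sequences, fixed in advance, that have the optimal polynomial order on every mapping.

**Corollary 3.4.** *Let $\omega=r$. For a sequence $\{\alpha_k\}\subset[0,1]$, the following are equivalent.*

(i) $\liminf_{m\to\infty}V_m/m>0$.

(ii) *For every nonexpansive self-mapping of a bounded convex set and every $\gamma>0$, the relation $E_n^*=O(n^{-\gamma})$ implies $\sup_{x_0}r(x_m)=O(m^{-\gamma})$.*

*Proof.* Assume (i). Let $m_i$ be the first index with $V_{m_i}\ge i$, and put $F_i=\sup_{x_0}r(x_{m_i})$. Since $V_{m_{i+8n}}-V_{m_i}\ge8n-1/4\ge7n$, Theorem 2.3 gives
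$$F_{i+8n}\le E_n^*+F_i/2.$$
The proof of Theorem 3.3(i) now shows that $F_i=O(i^{-\gamma})$. As $r(x_m)\le F_{\lfloor V_m\rfloor}$, (ii) follows.

Conversely, let $T$ be multiplication by $\zeta$ on the unit ball of $L^2(\{|\zeta|=1\})$. By (1.3), $E_n^*=O(n^{-1/2})$. Writing $t=|1-\zeta|^2$, we have
$$\begin{aligned}\sup_{x_0}r(x_m)^2&=\max_{0\le t\le4}\ t\prod_{k<m}\bigl(1-\alpha_k(1-\alpha_k)t\bigr)\\&\ge\max_{0\le t\le4}t(1-tV_m)\ge\frac1{4V_m+4}.\end{aligned}$$
Hence (ii) implies (i). ∎

## 4. Lower Bounds for Line Search Methods

By a *line search rule* we mean a deterministic procedure that chooses $\alpha_k\in[0,1]$ from $x_0$ and the restrictions of $T$ to the segments $[x_j,Tx_j]$, $j\le k$. It may depend on the space and on $K$ in any way. Sequences fixed in advance are line search rules. So are (3.1) and (3.2), with ties broken, for example, by taking the largest minimizer.

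**Theorem 4.1.** *Let a line search rule and an integer $n\ge1000$ be given. There is a nonexpansive self-mapping $T$ of the closed unit ball $K$ of the Euclidean space $\mathbb R^{82n+3}$, with $\operatorname{Fix}T=\{0\}$, that has the following properties.*

(i) *From every point of $K$, suitable parameters in $\{1/4,1/2,1\}$ lead to $0$ in at most $300n$ steps.*

(ii) *For some $x_0\in K$, the sequence generated by the rule satisfies*
$$\|x_m\|\ge e^{-4m/n},\qquad r(x_m)\ge n^{-1/2}e^{-4m/n}\qquad(m\ge0).$$

Thus $N^*(\varepsilon)\le300n$ for every $\varepsilon$, while the rule needs at least $(n/8)\log(1/\varepsilon)$ steps when $\varepsilon\le1/n$. The product in Theorem 3.3(ii) is therefore of the right order, and no line search rule improves on it.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [15]. We start from a three-dimensional mapping whose orbits take a direction that depends on the parameter. An orbit that departs both from the path of the rule and from the direction of the Picard orbits emits a signal into a shift register. When the signal leaves the register, it annihilates the orbit.

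*Proof.* Put $\delta=1/n$, $h=1/100$, $q=41n$ and $\ell=2q$.

*Step 1: The three-dimensional mapping.* For $u=(z,\sigma)\in\mathbb C\times\mathbb R$, define
$$Su=\bigl((1-3\delta+i\sqrt\delta)z,\ (1-4\delta)\sigma+\delta|z|\bigr).$$
Since $|1-3\delta+i\sqrt\delta|\le1-2\delta$, the mapping $S$ is $(1-\delta)$-Lipschitzian. Also $S0=0$.

For $\alpha\in[0,1]$, the mapping $S_\alpha=(1-\alpha)I+\alpha S$ multiplies $|z|$ by
$$\mu_\alpha=\sqrt{(1-3\alpha\delta)^2+\alpha^2\delta},\qquad 1-3\alpha\delta\le\mu_\alpha\le1-2\alpha\delta.\tag{4.1}$$
If $z\ne0$, it changes the ratio $p=\sigma/|z|$ into $p'=((1-4\alpha\delta)p+\alpha\delta)/\mu_\alpha$. Equivalently,
$$p'-p_\alpha=\theta_\alpha(p-p_\alpha),\qquad 0<\theta_\alpha=\frac{1-4\alpha\delta}{\mu_\alpha}\le1-\alpha\delta,\tag{4.2}$$
where
$$\frac1{p_\alpha}=1+\frac\alpha{\mu_\alpha+1-3\alpha\delta}.$$
We have $0<p_\alpha\le1$, so the condition $p\in[0,1]$ is preserved. Moreover, $|p_\alpha-2/(2+\alpha)|\le2\delta$. Hence $p_1,p_{1/2},p_{1/4}$ are within $2\delta$ of $2/3,4/5,8/9$, and any two of them differ by at least $8h$.

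*Step 2: The shift register.* For $s\ge0$, let $Q(u,s)=(1-s/\|u\|)_+u$, with $Q(0,s)=0$. This is $u$ minus its projection onto the ball of radius $s$, and it is 1-Lipschitzian in each variable.

Let $\varphi:\mathbb C\times\mathbb R\to[0,\infty)$ be 1-Lipschitzian with $\varphi(0)=0$. On $H_n=\mathbb C\times\mathbb R\times\mathbb R^\ell$, define
$$T^\varphi(u,w)=\bigl(Q(Su,\sqrt\delta\,|w_\ell|),\ \sqrt\delta\,\varphi(u),\ w_1,\dots,w_{\ell-1}\bigr).$$
Consider two points whose $u$-components are at distance $a$ and whose last coordinates are at distance $b$. The Cauchy–Schwarz inequality gives
$$\bigl((1-\delta)a+\sqrt\delta\,b\bigr)^2+\delta a^2\le(1-\delta)a^2+b^2+\delta a^2=a^2+b^2.$$
So $T^\varphi$ is nonexpansive. It fixes $0$, and hence maps every ball centered at $0$ into itself.

The norm of the $u$-component of $T^\varphi(u,w)$ is at most
$$\bigl((1-\delta)\|u\|-\sqrt\delta\,|w_\ell|\bigr)_+.\tag{4.3}$$
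A fixed point must therefore have $u=0$, and then $w=0$.

*Step 3: The choice of $\varphi$, and the proof of* (ii). Run the rule on $T^0$, the mapping with $\varphi\equiv0$, from the point $x_0$ with $z=1$, $\sigma=0$, $w=0$. The iterates are $(u_k,0)$, where $u_k=(z_k,\sigma_k)$ and $u_{k+1}=S_{\alpha_k}u_k$.

Put $\rho_k=|z_k|$. By Step 1, $0\le\sigma_k\le\rho_k$, and
$$\rho_k-\rho_{k+1}\ge2\alpha_k\delta\rho_k,\qquad|\sigma_{k+1}-\sigma_k|=\alpha_k\delta|\rho_k-4\sigma_k|\le3\alpha_k\delta\rho_k.$$
Since $\{\rho_k\}$ is monotone, there is a $3/2$-Lipschitzian function $G$ on $[0,\infty)$ with $G(\rho_k)=\sigma_k$ for all $k$. By truncation we may assume $0\le G(\rho)\le\rho$. Define
$$\varphi(z,\sigma)=\tfrac12\Bigl(\min\bigl\{\bigl|\sigma-G(|z|)\bigr|,\ \bigl|\sigma-p_1|z|\bigr|\bigr\}-h|z|\Bigr)_+.$$
This function is 1-Lipschitzian and vanishes at $0$. Let $T=T^\varphi$.

If $(z,\sigma)$ lies on the segment $[u_k,Su_k]$, then
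$$\bigl|\sigma-G(|z|)\bigr|\le|\sigma-\sigma_k|+\tfrac32(\rho_k-|z|)\le\tfrac{15}2\delta\rho_k\le h|z|,$$
so $\varphi(z,\sigma)=0$. Thus $T$ and $T^0$ agree on all the search segments, and the rule generates the same sequence for both. Along this sequence,
$$\rho_m\ge(1-3\delta)^m\ge e^{-4m\delta},\qquad r(x_m)\ge\sqrt\delta\,\rho_m.$$
This proves (ii).

*Step 4: Charged points.* Call $(u,w)$ *charged* if
$$\sqrt\delta\sum_{i\le q}|w_i|\ge10^{-7}\|u\|.$$
Every point with $u=0$ is charged. We claim that $T^{2\ell}$ maps each charged point to $0$.

After $q$ applications of $T$, the first component has norm at most $e^{-41}\|u\|\le10^{-7}\|u\|$. During the next $q$ applications, the original entries $w_q,\dots,w_1$ pass through position $\ell$. By (4.3), they reduce the first component to $0$. It then stays $0$, and $\ell$ further applications empty the register.

It remains to show that a charged point can be reached from any point in at most $130n$ steps, since $130n+2\ell\le300n$. In Steps 5 and 6, $(z_k,\sigma_k)$ denotes the $u$-component of the sequence being constructed.

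*Step 5: Emptying the register.* Start from any point and use the parameter $1$. We stop if a charged point occurs, so we may assume that $u_k$ never vanishes. Then $u_{k+1}$ is a positive multiple of $Su_k$.

Suppose first that $|\sigma_k|\ge2|z_k|$ for all $k<n$. For these $k$,
$$\varphi(u_k)\ge\tfrac12\bigl(|\sigma_k|-(1+h)|z_k|\bigr)\ge\|u_k\|/5.$$
At time $n$ we therefore have
$$\sqrt\delta\sum_{i\le n}|w_i|=\delta\sum_{k<n}\varphi(u_k)\ge\|u_n\|/5,$$
and the point is charged.

Otherwise the ratio $p$ satisfies $|p|<2$ at some time before $n$. From then on it obeys (4.2) with $\alpha=1$. Consequently, from time $7n$ on, $|p-p_1|\le3e^{-6}<h$ and $\varphi$ vanishes. At time $7n+\ell=89n$ we have
$$w=0,\qquad z\ne0,\qquad p\in[0,1].$$

*Step 6: Leaving the path of the rule.* Restart the count at this point, and put $\rho_*=e^{-20}|z_0|$. Since $|p_{1/4}-p_{1/2}|\ge8h$, we can choose $\alpha\in\{1/4,1/2\}$ with
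$$|p_\alpha-G(\rho_*)/\rho_*|\ge4h.$$
Use this constant parameter. After $k\le q$ steps, $w$ is nonnegative and is supported on its first $k$ coordinates. Hence $w_\ell=0$ throughout, and
$$u_k=S_\alpha^ku_0,\qquad\sum_{i\le q}w_i=\alpha\sqrt\delta\sum_{j<k}\varphi(u_j).\tag{4.4}$$

Let $k_*$ be the first index with $\mu_\alpha^{k_*}\le e^{-20}$. By (4.1), $e^{-4\alpha\delta}\le\mu_\alpha\le e^{-\delta/2}$. Thus $k_*\le40n$ and $\alpha\delta k_*\ge5$. Put $\kappa=\lceil n/1000\rceil\le n/500$. For $k_*\le k<k_*+\kappa$, formulas (4.1) and (4.2) give
$$\left|\frac{\sigma_k}{|z_k|}-p_\alpha\right|\le e^{-5}<h,\qquad 0.997\rho_*\le|z_k|\le\rho_*.$$
The properties of $G$ give, for the same $k$,
$$\left|\frac{G(|z_k|)}{|z_k|}-\frac{G(\rho_*)}{\rho_*}\right|\le\frac52\cdot\frac{\rho_*-|z_k|}{\rho_*}<h.$$
So $\sigma_k/|z_k|$ is at distance at least $2h$ from both $G(|z_k|)/|z_k|$ and $p_1$. Therefore
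$$\varphi(u_k)\ge h|z_k|/2\ge h\|u_k\|/3.$$
The norms $\|u_k\|$ are nonincreasing. By (4.4), at time $k_*+\kappa\le41n$ we have
$$\sqrt\delta\sum_{i\le q}w_i\ge\frac{\alpha\delta\kappa h}3\|u\|\ge10^{-7}\|u\|.$$
This point is charged, and at most $89n+41n=130n$ steps have been used. This proves (i). ∎

Part (iii) of Theorem 3.3 is also optimal, and a single mapping shows it.

**Theorem 4.2.** *For every line search rule there are a compact convex subset $K$ of a separable Hilbert space and a nonexpansive mapping $T:K\to K$, with $\operatorname{Fix}T=\{0\}$, such that*
$$E_m^*\le4e^{-m/600}\qquad(m\ge0),$$
*whereas the sequences generated by the rule satisfy*
$$\sup_{x_0\in K}\omega(x_m)\ge e^{-7\sqrt m}\qquad(m\ge2^{20}).$$
*This holds both for $\omega=r$ and for $\omega=d$.*

*Proof.* Let $H$ be the orthogonal sum of the spaces $H_n$ for $n=2^j$, $j\ge10$. Let $K$ be the product of their closed balls of radii $e^{-n}$.

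Run the rule on the direct sum of the mappings $T^0$, starting from the point that has $z=e^{-n}$ in the block $H_n$ and all other coordinates zero. The run stays in that block, and Step 3 produces a mapping of $H_n$. The initial radius plays no role in Steps 3–6, apart from multiplying the bounds in (ii). Let $T$ be the direct sum of the mappings so obtained.

For each $n=2^j$, the rule has a starting point with
$$\omega(x_m)\ge n^{-1/2}e^{-n-4m/n}.$$
Choosing $\sqrt m\le n<2\sqrt m$ gives the lower bound.

For the upper bound, annihilate the blocks one after another by Steps 4–6. A block that has reached $0$ stays there, and the other blocks stay in their balls. After at most $600\cdot2^j$ steps, all blocks with $n\le2^j$ vanish, and the norm of the iterate is at most $2e^{-2^{j+1}}$. Initially the norm is at most $2e^{-2^{10}}$. Hence $\|x_m\|\le2e^{-m/600}$ for all $m$. Finally, $\omega(x)\le2\|x\|$. ∎

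## 5. Parameters Larger Than One

Long steps are known to accelerate gradient descent [1], and unstable phases can be useful [17]. We show that any enlargement of the interval $[0,1]$ to the right invalidates Theorem 3.3.

**Theorem 5.1.** *For each $\bar\alpha>1$ there are constants $c_0,C_0>0$ and a nonexpansive polynomial self-mapping $T$ of the Euclidean square $K=[-1,1]^2$, with $\operatorname{Fix}T=\{0\}$, that have the following properties.*

(i) *For $\omega=r$ and parameters in $[0,1]$, we have $E_n^*\ge c_0n^{-3/2}$ for all $n\ge1$.*

(ii) *For every $x_0\in K$ and $0<\varepsilon<1/2$, at most $C_0\log(1/\varepsilon)$ steps with suitable parameters in $[0,\bar\alpha]$ lead, without leaving $K$, to a point of norm at most $2\varepsilon$.*

*Proof.* Choose $L\in(1,2)$ with $\bar\alpha L>2$. Decreasing $\bar\alpha$ if necessary, we may assume $\bar\alpha L=2+2\tau$ with $0<\tau\le1/4$. In particular, $\bar\alpha\le5/2$. Put
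$$b=\min\{(2-L)/32,\ \tau/15\},$$
and define $T=I-v$, where
$$v(s,t)=(v_1,v_2)=\bigl(bs(s^2+t^2),\ Lt-bs^4\bigr).$$
Then $T(K)\subset K$ and $\operatorname{Fix}T=\{0\}$.

Write $\varrho=s^2+t^2\le2$. On $K$, the absolute values of the entries of the Jacobian of $T$ are bounded by the entries of
$$M=\begin{pmatrix}1-b\varrho&4b\varrho\\4b\varrho&L-1\end{pmatrix}.$$
Since $16b\varrho\le2-L$, the matrix $I-M$ is positive semidefinite. As $M$ is symmetric with nonnegative entries, $\|M\|\le1$. Hence $T$ is nonexpansive.

(i) Start from $(n^{-1/2},0)$. With parameters in $[0,1]$ the norm does not increase, so each step multiplies $s$ by at least $1-b/n$. After $n$ steps the residual is at least $b(1-b)^3n^{-3/2}$.

(ii) On $K$, a step with parameter in $[0,\bar\alpha]$ neither increases $|s|$ nor changes the sign of $s$. A step with parameter $1/L$ replaces $t$ by $bs^4/L$. It therefore suffices to achieve $|s|\le\varepsilon$. Let $x=(s,t)$ be the starting point, with $|s|>\varepsilon$.

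*Step 1: Two reachable points on a vertical line.* The polynomial
$$P(\alpha)=v_1(x)\,v_2(T_\alpha x)-v_2(x)\,v_1(T_\alpha x)$$
has degree four and leading coefficient $-bv_1(x)^5$. Since $|v_1(x)|\ge b\varepsilon^3$, there is $\alpha\in[0,1/2]$ with $|P(\alpha)|\ge c_1\varepsilon^{15}$, where $c_1>0$ depends only on $b$.

Put $x'=T_\alpha x$. The numbers $v_1(x)$ and $v_1(x')$ have the same sign and have absolute value at most $2b$. Hence the points
$$y=x'-|v_1(x)|\,v(x'),\qquad \tilde y=x'-|v_1(x')|\,v(x)=T_{\alpha+|v_1(x')|}\,x$$
both belong to $\mathcal M_2(x)$, and $\tilde y-y=(0,\pm P(\alpha))$.

*Step 2: Amplification.* We have
$$T_{\bar\alpha}(s,t)=\bigl(s,-(1+2\tau)t\bigr)+\bar\alpha b\,\bigl(-s(s^2+t^2),\,s^4\bigr).$$
On $K$, the last term has Lipschitz constant at most $6\bar\alpha b\le\tau$ in the maximum norm. If two points of $K$ satisfy $|\Delta s|\le|\Delta t|$, their images therefore satisfy
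$$|\Delta s'|\le(1+\tau)|\Delta t|\le|\Delta t'|.$$
Moreover, $T_{\bar\alpha}$ maps the points of $K$ with $|t|<1/4$ into $K$.

Apply $T_{\bar\alpha}$ to $y$ and $\tilde y$ as long as both points have $|t|<1/4$. Their vertical distance grows geometrically. After $O(\log(1/\varepsilon))$ steps, one of the two sequences reaches a point of $K$ with $|t|\ge1/4$. We follow that sequence.

*Step 3: Sustained oscillation.* At such a point, take
$$\alpha=\frac2{L-bs^4/t}.$$
Since $|bs^4/t|\le4b$, we have $1\le\alpha\le\bar\alpha$. This step replaces $t$ by $-t$ and multiplies $|s|$ by at most $1-b/16$. Repeating it $O(\log(1/\varepsilon))$ times gives $|s|\le\varepsilon$. ∎

## 6. An Application to VIP

We return to (1.1), where now $f$ is $\nu$-inversely strongly monotone for some $\nu>0$:
$$\langle f(x)-f(y),x-y\rangle\ge\nu\|f(x)-f(y)\|^2\qquad(x,y\in K).$$
For $0<\lambda<2\nu$, the mapping $T=P_K(I-\lambda f)$ is nonexpansive, and the rules (3.1) and (3.2) converge weakly when a solution exists [18, Theorem 4.1]. We show that, for bounded $K$, they have the optimal polynomial order, and so does the projection method with no line search at all.

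**Theorem 6.1.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space $H$, let $f$ be $\nu$-inversely strongly monotone on $K$, and let $0<\lambda<2\nu$. Let $\omega$ be the residual of $T=P_K(I-\lambda f)$ or the distance to the solution set of* (1.1). *Then the conclusions of Theorem* 3.3 *hold for the rules* (3.1) *and* (3.2). *They also hold with $E_n=\sup_{x\in K}\omega(T^nx)$ and*
$$\eta=\frac{\theta}{(1+\theta)^2},\qquad\theta=\frac{2\nu-\lambda}{4\nu-\lambda}.$$

*Proof.* The solution set is nonempty by the Browder–Göhde–Kirk theorem. The first assertion follows from Lemma 3.1 and Theorem 3.3.

For the second, extend $T$ to $H$ by $\tilde T=P_K(I-\lambda f)P_K$. Given $x,y\in H$, let $a_1,a_2,a_3$ be the differences between the displacements of the two points under the three successive factors. Then
$$a:=a_1+a_2+a_3=(I-\tilde T)x-(I-\tilde T)y.$$
Firm nonexpansiveness of $P_K$, the assumption on $f$ and the Cauchy–Schwarz inequality give
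$$\begin{aligned}\|\tilde Tx-\tilde Ty\|^2&\le\|x-y\|^2-\|a_1\|^2-\frac{2\nu-\lambda}\lambda\|a_2\|^2-\|a_3\|^2\\&\le\|x-y\|^2-\theta\|a\|^2.\end{aligned}$$
It follows that $U=I-(1+\theta)(I-\tilde T)$ is nonexpansive on $H$. Also $\operatorname{Fix}U=\operatorname{Fix}T$.

On $K$ we have $T_\alpha=U_{\alpha/(1+\theta)}$, and the residual of $U$ is $1+\theta$ times that of $T$. Thus every Mann sequence for $T$ is a Mann sequence for $U$, and $\{T^nx\}$ is an $\eta$-effective one that stays in $K$. Proposition 3.2, applied to $U$, gives (3.3), from which the conclusions follow as before. ∎

## References

1. J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.
2. J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, *Lecture Notes in Pure and Appl. Math.*, **178** (1996), 51–81.
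3. J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.*, **27** (2017), 1–33.
4. J. Borwein, S. Reich and I. Shafrir, Krasnoselski–Mann iterations in normed spaces, *Canad. Math. Bull.*, **35** (1992), 21–28.
5. M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.*, **227** (2018), 163–188.
6. M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.
7. P. R. Chernoff, Note on product formulas for operator semigroups, *J. Funct. Anal.*, **2** (1968), 238–242.
8. R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757–772. Statement numbers refer to arXiv:1206.4195.
9. J. P. Contreras and R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, *Math. Program.*, **199** (2023), 343–374.
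10. U. Kohlenbach, A quantitative version of a theorem due to Borwein–Reich–Shafrir, *Numer. Funct. Anal. Optim.*, **22** (2001), 641–656.
11. J. Kwon, A regret minimization approach to fixed-point iterations, arXiv:2509.21653.
12. T. L. Magnanti and G. Perakis, Solving variational inequality and fixed point problems by line searches and potential optimization, *Math. Program. Ser. A*, **101** (2004), 435–461.
13. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506–510.
14. I. Miyadera and S. Oharu, Approximation of semi-groups of nonlinear operators, *Tôhoku Math. J.*, **22** (1970), 24–47.
15. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. G. Vigeral, Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces, *ESAIM Control Optim. Calc. Var.*, **16** (2010), 809–832.
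17. J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu, Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency, *Proc. Conference on Learning Theory*, 2024.
18. H. K. Xu, The parameter selection problem for Mann's fixed point algorithm, *Taiwanese J. Math.*, **12** (2008), 1911–1920.
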